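\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Fb}{\bar F_0}
\newcommand{\one}{\mathbf{1}}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\begin{document}
\title{\bf A Short Proof of the Extreme-Value Limits of Truncated Additive Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric extremal dependence can be generated by adding a common factor to a randomly selected set of components of a Gaussian vector. \citet{KB2025} obtained the extreme-value limits of these models in four propositions, with four separate proofs. This note derives all four from one short argument. Once the Gaussian variables are fixed, the exceedance events are nested, so the probability of their union is the largest of their probabilities. Dominated convergence then gives the stable tail dependence function as an expected maximum, and a shift of the Gaussian mean gives the explicit formulas. The proof is self-contained and yields slightly more than the original results: the Marshall--Olkin limit holds for every long-tailed factor, and the exponential factor is handled in any dimension under arbitrary correlations.
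\end{abstract}

\section{Introduction}

Assessing the risk that several quantities are large at once requires a model for the dependence between their extremes. The model of \citet{HR1989} is a standard choice, but its bivariate margins are symmetric in their two arguments. It is the extreme-value limit of a Gaussian vector to which a common exponential factor has been added \citep{KHG2018,KJLG2018}.

\citet{KB2025} break this symmetry by letting a second Gaussian vector decide which components receive the factor. Their main result describes the resulting limits in four propositions.\footnote{Numbers and descriptions of proofs refer to the version of December 2025. In the revision dated December 2026, Propositions 1--4 have become Propositions 1, 3, 4 and 5.} Proposition~1 concerns a heavy-tailed factor and is proved by splitting an integral into three ranges and bounding the remainders. Propositions~2--4 concern an exponential factor. Their proofs compute the marginal distributions and expand their quantiles. They then either invoke the limit theorem of \citet{KJLG2018} or evaluate multivariate normal integrals.

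The closest earlier arguments are due to \citet{Segers2012} and \citet{HD2019}. Segers (Lemma~3.1) multiplies a random vector by an independent unit Fr\'echet variable and, by conditioning on the vector, writes the limit as an expected maximum. His Examples~3.4 and~3.5 insert random indicators into that maximum, which produces mixtures of the form \eqref{eq:MO} and \eqref{eq:indep} below. Ho and Dombry (Proposition~2.5 of the arXiv version) treat an additive exponential factor without truncation. They pass from the lemma of \citet{Breiman1965} to multivariate regular variation, then to convergence of maxima, and finally to convergence of copulas. This route can be adapted to a truncated exponential factor. It needs a positive index of regular variation, however, whereas the exponential of a long-tailed factor has index zero. Related limits for scale mixtures are given by \citet{EOW2019} and \citet{Krupskii2026}.

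In this note, Segers' conditioning is applied to the truncated model at the exact quantiles of its margins. This gives an identity for the copula at every finite level, in which only univariate conditional probabilities appear. One domination bound then settles the heavy-tailed and exponential cases together. There are no quantiles to expand and no ranges of integration to split, and no theorem on regular variation or on maxima is used. The individual tools are classical. The nesting of events is conditional comonotonicity \citep{JN2004}. The bound is a crude form of Potter's inequality \citep[Theorem~1.5.6]{BGT1987}, used as in the usual proof of Breiman's lemma. The shift of the Gaussian mean is the exponential tilting familiar from max-stable processes \citep{DM2015,Hashorva2018}. Each is proved where it is needed.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:model} states the general limit and deduces the four propositions of \citet{KB2025}, and Section~\ref{sec:conclusion} concludes. The proofs of the two propositions of this note are in Appendix~\ref{sec:appx}.

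\section{Background}
\label{sec:background}

\subsection{The stable tail dependence function}

Let $\II=\{1,\ldots,d\}$, and let $\XX=(X_1,\ldots,X_d)^\top$ have continuous margins and copula $C$. Its stable tail dependence function is the limit
\begin{equation}
\label{eq:stdf}
\ell_{\XX}(\xx)=\lim_{n\to\infty} n\left\{1-C\left(1-\frac{x_1}{n},\ldots,1-\frac{x_d}{n}\right)\right\},\qquad \xx\in[0,\infty)^d .
\end{equation}
When this limit exists, the extreme-value copula of $\XX$ is $\exp\{-\ell_\XX(-\log u_1,\ldots,-\log u_d)\}$. Setting $x_i=0$ amounts to deleting the $i$th component, so it is enough to consider $\xx\in(0,\infty)^d$.

\subsection{The H\"usler--Reiss and extended skew-normal distributions}

Write $\phi_m(\cdot;\Sigma)$ and $\Phi_m(\cdot;\Sigma)$ for the density and cumulative distribution function (cdf) of the centred $m$-variate normal law with covariance $\Sigma$, with $\Phi_0=1$. Write $\Phi$ for the standard normal cdf. The H\"usler--Reiss stable tail dependence function with parameters $\lambda_{ij}$ is
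\begin{equation}
\label{eq:HR}
\sum_{j\in\II}x_j\,\Phi_{d-1}\left\{\left(\frac{\lambda_{ij}}{2}+\frac{1}{\lambda_{ij}}\log\frac{x_j}{x_i}\right)_{i\ne j};\bar\Sigma^{(j)}\right\},
\qquad
\bar\Sigma^{(j)}_{ik}=\frac{\lambda_{ij}^2+\lambda_{kj}^2-\lambda_{ik}^2}{2\lambda_{ij}\lambda_{kj}} .
\end{equation}
If $\lambda_{ij}=0$ for some $i\ne j$, the two coordinates are merged into one with argument $\max(x_i,x_j)$.

The extended skew-normal cdf $\Phi^{\mathrm{ESN}}_m(\cdot;\Sigma,\bm a,\nu)$ \citep{AG2010} is defined by its density
\begin{equation}
\label{eq:ESN}
\phi_m(\bm u;\Sigma)\,\frac{\Phi(\bm a^\top\bm u+\nu)}{\Phi\{\nu\,(1+\bm a^\top\Sigma\bm a)^{-1/2}\}},\qquad \bm u\in\mathbb{R}^m .
\end{equation}

\section{Additive factor models with truncation}
\label{sec:model}

Let $\ZZ=(Z_i)_{i\in\II}$ and $\ZZ^*=(Z_i^*)_{i\in\II}$ be jointly Gaussian, with standard normal components and an arbitrary, possibly singular, correlation matrix. Let $V_0$ be independent of $(\ZZ,\ZZ^*)$, with cdf $F_0$ and survival function $\Fb=1-F_0$. Given $\alpha_i>0$ and $c_i\in[-\infty,\infty)$, the model is
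\begin{equation}
\label{eq:model}
X_i=Z_i+\alpha_i^{-1}V_0I_i,\qquad I_i=\one(Z_i^*>c_i),\qquad i\in\II .
\end{equation}
Its margins are continuous, since $X_i=w$ forces one of the null events $Z_i=w$ and $Z_i+V_0/\alpha_i=w$. We put $\zeta_i=\Pr(I_i=1)=\Phi(-c_i)$ and, for $\cA\subseteq\II$,
$$
\pi_\cA=\Pr(I_i=1 \text{ exactly for } i\in\cA)=\Pr(\ZZ^*_\cA>\cc_\cA,\ \ZZ^*_{\II\setminus\cA}<\cc_{\II\setminus\cA}).
$$

\subsection{Extreme-value limiting distributions}

The only assumption on the factor is that $\Fb$ is everywhere positive and that, for some $\kappa\ge0$,
\begin{equation}
\label{eq:tail}
\lim_{t\to\infty}\frac{\Fb(t-y)}{\Fb(t)}=e^{\kappa y}\qquad\text{for every } y\in\mathbb{R}.
\end{equation}
The case $\kappa=0$ defines the long-tailed distributions. The unit exponential distribution has $\kappa=1$.

\begin{prop}
\label{prop:main}
Let $\XX$ follow \eqref{eq:model}, assume \eqref{eq:tail}, and put $m_i=\E(I_ie^{\kappa\alpha_iZ_i})\in(0,\infty)$. Then the limit \eqref{eq:stdf} exists and
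\begin{equation}
\label{eq:main}
\ell_\XX(\xx)=\E\left(\max_{i\in\II}\frac{x_i}{m_i}\,I_i\,e^{\kappa\alpha_iZ_i}\right).
\end{equation}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{appx:main}. \hfill$\Box$

\medskip
Proposition~1 of \citet{KB2025} assumes that $F_0$ is continuous and satisfies two conditions. The first is
$$
F_0\{F_0^{-1}(1-k/n)+M(\log n)^{a}\}=1-k/n+o(1/n)
$$
for all $k>0$ and $M\in\mathbb{R}$, with an exponent $a\in(0,1/2)$. The next result recovers their conclusion from the case $k=M=1$ of this condition alone.

\begin{corol}
\label{cor:heavy}
If \eqref{eq:tail} holds with $\kappa=0$, then
\begin{equation}
\label{eq:MO}
\ell_\XX(\xx)=\sum_{\emptyset\ne\cA\subseteq\II}\pi_\cA\max_{i\in\cA}\frac{x_i}{\zeta_i}.
\end{equation}
This applies in particular if $F_0$ is continuous and $n\Fb(q_n+s_n)\to1$, where $q_n=F_0^{-1}(1-1/n)$ and $s_n=(\log n)^a$ for some $a>0$.
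\end{corol}

\noindent\textbf{Proof:} When $\kappa=0$ we have $m_i=\zeta_i$, and \eqref{eq:main} becomes \eqref{eq:MO} on summing over the values of $(I_1,\ldots,I_d)$.

For the second claim, $q_n+s_n\to\infty$ and $\Fb(q_n+s_n)>0$ for large $n$, so $\Fb$ is everywhere positive. Continuity gives $\Fb(q_n)=1/n$, whence $q_n\to\infty$. Fix $y>0$ and, for large $t$, choose $n$ with $q_{n-1}\le t<q_n$. Then $n\to\infty$ with $t$, and as soon as $s_n\ge y$,
$$
1\ \ge\ \frac{\Fb(t+y)}{\Fb(t)}\ \ge\ (n-1)\Fb(q_n+s_n)\ \longrightarrow\ 1 .
$$
Replacing $t$ by $t-y$ and taking reciprocals covers shifts of the other sign. \hfill$\Box$

\medskip
We turn to $\kappa=1$. Write $\rho_{i,j}=\mathrm{Cor}(Z_i,Z_j)$, $\rho_{i^*,j}=\mathrm{Cor}(Z_i^*,Z_j)$ and $\rho_{i^*,j^*}=\mathrm{Cor}(Z_i^*,Z_j^*)$, and define
$$
\lambda_{ij}=(\alpha_i^2-2\rho_{i,j}\alpha_i\alpha_j+\alpha_j^2)^{1/2},\qquad
\tau_{ij}=\alpha_j\rho_{i^*,j}-c_i,\qquad
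\tilde x_j=\frac{x_j}{\Phi(\tau_{jj})}.
$$
When $\lambda_{ij}>0$, define also
$$
U_{ij}=\frac{\alpha_iZ_i-\alpha_jZ_j}{\lambda_{ij}},\qquad
b_{ij}=\frac{\lambda_{ij}}{2}+\frac{1}{\lambda_{ij}}\log\frac{\tilde x_j}{\tilde x_i}.
$$
Since $\lambda_{ij}^2=\mathrm{Var}(\alpha_iZ_i-\alpha_jZ_j)$, polarisation shows that $\UU_j=(U_{ij})_{i\ne j}$ has standard normal components and correlation matrix $\bar\Sigma^{(j)}$ as in \eqref{eq:HR}. We write $\bm b_j=(b_{ij})_{i\ne j}$.

\begin{prop}
\label{prop:exp}
Assume \eqref{eq:tail} with $\kappa=1$, and $\lambda_{ij}>0$ for all $i\ne j$. Then
\begin{equation}
\label{eq:exp}
\ell_\XX(\xx)=\sum_{j\in\II}\tilde x_j\,\Pr\left(\{-Z_j^*<\tau_{jj}\}\setminus\bigcup_{i\ne j}\{U_{ij}>b_{ij},\ -Z_i^*<\tau_{ij}\}\right).
\end{equation}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{appx:exp}. \hfill$\Box$

\medskip
Without truncation, that is when every $c_i=-\infty$, all the $\tau_{ij}$ are $+\infty$ and \eqref{eq:exp} is the H\"usler--Reiss function \eqref{eq:HR}. The three parts of the next corollary are Propositions~2, 3 and~4 of \citet{KB2025}. As in their statements, the formulas in ii) and iii) presuppose that the denominators are non-zero and the inverses exist.

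\begin{corol}
\label{cor:exp}
Let $V_0$ be unit exponential or, more generally, assume \eqref{eq:tail} with $\kappa=1$.
\begin{enumerate}[i)]
\item If $\ZZ$ and $\ZZ^*$ are independent, then $\tilde x_i=x_i/\zeta_i$ and
\begin{equation}
\label{eq:indep}
\ell_\XX(\xx)=\sum_{\emptyset\ne\cA\subseteq\II}\pi_\cA\,\ell_\cA(\tilde\xx_\cA),
\end{equation}
where $\ell_\cA$ is the stable tail dependence function of $(Z_i+V_0/\alpha_i)_{i\in\cA}$. It is of H\"usler--Reiss form, with parameters $(\lambda_{ij})_{i,j\in\cA}$.

\item Whatever the dependence between $\ZZ$ and $\ZZ^*$, for $i\ne j$,
\begin{align*}
\ell_{X_i,X_j}(x_i,x_j)={}&x_i\left[1-\frac{\Phi_3\{(-b_{ji},\tau_{ji},\tau_{ii})^\top;\Sigma_{i|j}\}}{\Phi(\tau_{ii})}\right]\\
&+x_j\left[1-\frac{\Phi_3\{(-b_{ij},\tau_{ij},\tau_{jj})^\top;\Sigma_{j|i}\}}{\Phi(\tau_{jj})}\right],
\end{align*}
where $\Sigma_{i|j}$ is the correlation matrix whose $(1,2)$, $(1,3)$ and $(2,3)$ entries are
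$$
\frac{\alpha_j\rho_{j^*,j}-\alpha_i\rho_{j^*,i}}{\lambda_{ij}},\qquad
\frac{\alpha_j\rho_{i^*,j}-\alpha_i\rho_{i^*,i}}{\lambda_{ij}},\qquad
\rho_{i^*,j^*}.
$$

\item If $Z_i^*=Z_0^*$ and $c_i=c_0$ for all $i$, and $\rho_{i,0}=\mathrm{Cor}(Z_i,Z_0^*)$, then
$$
\ell_\XX(\xx)=\sum_{j\in\II}x_j\,\Phi^{\mathrm{ESN}}_{d-1}\left\{\bm b_j;\ \bar\Sigma^{(j)},\ \frac{(\bar\Sigma^{(j)})^{-1}\bm\delta_j}{S_j},\ \frac{\alpha_j\rho_{j,0}-c_0}{S_j}\right\},
$$
where $\bm\delta_j=\{(\alpha_i\rho_{i,0}-\alpha_j\rho_{j,0})/\lambda_{ij}\}_{i\ne j}$ and $S_j=\{1-\bm\delta_j^\top(\bar\Sigma^{(j)})^{-1}\bm\delta_j\}^{1/2}$.
\end{enumerate}
\end{corol}

\noindent\textbf{Proof:}
\begin{enumerate}[i)]
\item Independence gives $\tau_{ii}=-c_i$ and $m_i=\zeta_ie^{\alpha_i^2/2}$. Conditioning on $\ZZ^*$ in \eqref{eq:main} yields \eqref{eq:indep} with $\ell_\cA(\mathbf{y})=\E(\max_{i\in\cA}y_ie^{\alpha_iZ_i-\alpha_i^2/2})$. Propositions~\ref{prop:main} and~\ref{prop:exp}, applied without truncation, identify $\ell_\cA$ as stated. If $\lambda_{ij}=0$, the exponentials with indices $i$ and $j$ coincide, and the two coordinates are merged first.

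\item Apply \eqref{eq:exp} to the pair $(X_i,X_j)$. The probability multiplying $\tilde x_i$ is
$$
\Phi(\tau_{ii})-\Pr(-U_{ji}<-b_{ji},\ -Z_j^*<\tau_{ji},\ -Z_i^*<\tau_{ii}),
$$
and $\Sigma_{i|j}$ is the correlation matrix of $-(U_{ji},Z_j^*,Z_i^*)$. The other term is symmetric.

\item Here $\tau_{ij}=\tau_{jj}=\alpha_j\rho_{j,0}-c_0$ for all $i$, so the $j$th term of \eqref{eq:exp} is
$$
x_j\Pr(\UU_j\le\bm b_j\mid Z_0^*>-\tau_{jj}).
$$
Drop the index $j$ from $\UU$, $\bar\Sigma$, $\bm\delta$ and $S$. Since $\mathrm{Cov}(\UU,Z_0^*)=\bm\delta$, the law of $Z_0^*$ given $\UU=\bm u$ is normal with mean $\bm\delta^\top\bar\Sigma^{-1}\bm u$ and variance $S^2$. By Bayes' formula, the density of $\UU$ given $Z_0^*>-\tau_{jj}$ is
$$
\phi_{d-1}(\bm u;\bar\Sigma)\,\Phi\{(\bm\delta^\top\bar\Sigma^{-1}\bm u+\tau_{jj})/S\}\big/\Phi(\tau_{jj}).
$$
This is \eqref{eq:ESN} with $\bm a=\bar\Sigma^{-1}\bm\delta/S$ and $\nu=\tau_{jj}/S$, because $1+\bm a^\top\bar\Sigma\bm a=S^{-2}$. \hfill$\Box$
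\end{enumerate}

\subsection{Tail properties}

The proof of Proposition~\ref{prop:main} also gives the marginal tails: by \eqref{eq:marg},
$$
\Pr(X_i>w)\sim m_i\Fb(\alpha_iw),\qquad w\to\infty .
$$
Thus $X_i$ is tail equivalent to $V_0/\alpha_i$, and lies in any maximum domain of attraction that contains $V_0$. The Pareto tail $t^{-\beta}$ with $\beta>0$ and the Weibull tail $\exp(-t^\beta)$ with $0<\beta<1$ both satisfy \eqref{eq:tail} with $\kappa=0$. They therefore lead to the Marshall--Olkin limit \eqref{eq:MO}, with margins in the Fr\'echet and Gumbel domains respectively, as found by \citet{KB2025}.

\medskip
\noindent\textbf{Remark 1:} Long-tailedness is strictly weaker than the original hypotheses. Let $\Fb(t)=\exp(-t/\log t)$ for large $t$. The derivative of $t/\log t$ is asymptotic to $1/\log t$, so \eqref{eq:tail} holds with $\kappa=0$. On the other hand, $\log q_n\sim\log\log n$. For $a\in(0,1/2)$, the increment of $t/\log t$ over $[q_n,q_n+s_n]$ is therefore asymptotic to $(\log n)^a/\log\log n$, and $n\Fb(q_n+s_n)\to0$.

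\section{Conclusion}
\label{sec:conclusion}

The Marshall--Olkin, H\"usler--Reiss and skew H\"usler--Reiss limits of model \eqref{eq:model} are all evaluations of the single expectation \eqref{eq:main}. Its derivation rests on the monotonicity of every component in the same scalar factor. Normality enters that derivation only through the continuity of the margins and the finiteness of exponential moments, so \eqref{eq:main} remains valid for other distributions of $\ZZ$ with these two properties. With several common factors the exceedance events are in general no longer nested, and a further argument would be needed.

\appendix
\section{Appendix}
\label{sec:appx}

\subsection{Proof of Proposition \ref{prop:main}}
\label{appx:main}

Put $Y_i=\alpha_iZ_i$ and
$$
p_i(t)=\Pr(\alpha_iX_i>t\mid\ZZ,\ZZ^*)=I_i\,\Fb(t-Y_i)+(1-I_i)\,\one(Y_i>t).
$$
Fix $\xx\in(0,\infty)^d$. For $n>\max_ix_i$, continuity of the margins provides $t_i=t_i(n)$ with $\E\,p_i(t_i)=x_i/n$. Since $\E\,p_i(t)$ is positive and non-increasing in $t$, we have $t_i\to\infty$.

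Given $(\ZZ,\ZZ^*)$, each $X_i$ is a non-decreasing function of $V_0$. The events $\{\alpha_iX_i>t_i\}$ are therefore nested, and their union has conditional probability $\max_ip_i(t_i)$. Taking expectations gives the exact identity
\begin{equation}
\label{eq:identity}
n\left\{1-C\left(1-\frac{x_1}{n},\ldots,1-\frac{x_d}{n}\right)\right\}
=\E\left\{\max_{i\in\II}\,x_i\,\frac{p_i(t_i)}{\E\,p_i(t_i)}\right\}.
\end{equation}

It remains to pass to the limit. The constant $K=\sup_{t\in\mathbb{R}}\Fb(t-1)/\Fb(t)\ge1$ is finite: the ratio is bounded on some $[t_0,\infty)$ by \eqref{eq:tail}, and is at most $1/\Fb(t_0)$ elsewhere. Iteration and monotonicity give $\Fb(t-y)\le K^{1+|y|}\Fb(t)$ for all real $t$ and $y$. Also $\Fb(0)\,p_i(t)\le\Fb(t-Y_i)$, whether $I_i$ is $0$ or $1$. Hence
\begin{equation}
\label{eq:dom}
\frac{p_i(t)}{\Fb(t)}\le\frac{K^{1+|Y_i|}}{\Fb(0)}\quad\text{for all }t,
\qquad
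\lim_{t\to\infty}\frac{p_i(t)}{\Fb(t)}=I_ie^{\kappa Y_i},
\end{equation}
where the pointwise limit follows from \eqref{eq:tail}, as $\one(Y_i>t)$ vanishes for large $t$. The bound is integrable because $Y_i$ is Gaussian, so dominated convergence gives
\begin{equation}
\label{eq:marg}
\lim_{t\to\infty}\frac{\E\,p_i(t)}{\Fb(t)}=m_i>0 .
\end{equation}
By \eqref{eq:dom} and \eqref{eq:marg}, the ratio $p_i(t_i)/\E\,p_i(t_i)$ tends to $I_ie^{\kappa Y_i}/m_i$, and for large $n$ it is at most $2K^{1+|Y_i|}/\{m_i\Fb(0)\}$. Dominated convergence in \eqref{eq:identity} proves \eqref{eq:main}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:exp}}
\label{appx:exp}

Put $L_j=\exp(\alpha_jZ_j-\alpha_j^2/2)$ and $\GG=(\ZZ,\ZZ^*)$. For every bounded measurable $f$,
\begin{equation}
\label{eq:shift}
\E\{L_jf(\GG)\}=\E f(\GG+\bm\mu_j),\qquad \bm\mu_j=\mathrm{Cov}(\GG,\alpha_jZ_j).
\end{equation}
Indeed, both sides define probability laws with moment generating function $\exp\{\bm s^\top\bm\mu_j+\mathrm{Var}(\bm s^\top\GG)/2\}$.

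The shift by $\bm\mu_j$ turns the event $\{I_i=1\}$ into $\{-Z_i^*<\tau_{ij}\}$. In particular $\E(L_jI_j)=\Phi(\tau_{jj})$, so \eqref{eq:main} reads $\ell_\XX(\xx)=\E(\max_i\tilde x_iI_iL_i)$. The same shift turns $\log(L_i/L_j)$ into
$$
\alpha_iZ_i-\alpha_jZ_j-\frac{\alpha_i^2-\alpha_j^2}{2}+(\rho_{i,j}\alpha_i\alpha_j-\alpha_j^2)=\lambda_{ij}U_{ij}-\frac{\lambda_{ij}^2}{2},
$$
and hence turns $\{\tilde x_iL_i>\tilde x_jL_j\}$ into $\{U_{ij}>b_{ij}\}$.

Since $\lambda_{ij}>0$, the variables $\tilde x_iL_i$ are almost surely distinct. Therefore, almost surely,
$$
\max_{i\in\II}\tilde x_iI_iL_i=\sum_{j\in\II}\tilde x_jL_j\,\one\left(\{I_j=1\}\setminus\bigcup_{i\ne j}\{\tilde x_iL_i>\tilde x_jL_j,\ I_i=1\}\right),
$$
both sides being zero when all the $I_i$ vanish. Taking expectations and applying \eqref{eq:shift} to each term gives \eqref{eq:exp}. \hfill$\Box$

\end{document}
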